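\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\title{Matching Centralised Predictors with Anonymous Temporal Graph Networks through Time Shifting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal Graph Networks (TGNs) work under two restrictions: their nodes are anonymous, and a node's memory holds only what has reached it along time-respecting paths. Anonymity has been proposed as a reason why TGNs lose to moving averages on node affinity prediction. We determine what the two restrictions cost in prediction, for arbitrary interaction rates. When node pairs interact independently and stationarily, we show that each of the $n$ nodes can reproduce, exactly in distribution, the output of any equivariant predictor on its block of one random partition. This partition separates only $O(n\log n)$ events in expectation. It follows that on every Poisson model with independent latent node types, an anonymous TGN with a pairwise decoder and a slightly longer window comes within $O(\log^2 n)$ nats per node of the Bayes-optimal predictor that sees all events and all identities. If the rates are known, $O(\varepsilon^{-2}\log n)$ events per node replace the identities up to relative error $\varepsilon$, whereas moving averages can need $\Omega(n)$. We prove that both bounds are optimal.
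\end{abstract}

\section{Introduction}
Temporal Graph Networks \citep{tgn} keep a memory for every node and update two memories whenever two nodes interact. On the node affinity tasks of the Temporal Graph Benchmark they are beaten by simple averages of past interactions \citep{tgb}. \citet{tgnv2} traced this to anonymity. They proved that a TGN embedding cannot equal a node's vector of moving averages, and that it can once messages carry the indices of their source and target. The resulting model, TGNv2, narrows the empirical gap without closing it.

In node affinity prediction we must say, for each node $u$, how much it will interact with each node $v$. A moving average is only a baseline for this task: it looks at one pair at a time and cannot rank the partners that $u$ has not yet met. The natural target is the best \emph{centralised} predictor, which sees the whole stream and knows who is who. A TGN seems far from this target. Its nodes do not know their own identities and cannot choose whom to talk to. Their information about other nodes is incomplete and out of date, and no two of them need hold the same information.

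\paragraph{Contributions.}
We show that on stationary streams these handicaps are worth only a polylogarithmic number of events per node. We assume nothing about degrees, expansion or connectivity. Our main tool is a simulation theorem that turns an equivariant centralised predictor into an anonymous TGN (Theorem~\ref{thm:sim}). From it we obtain a TGN that competes with the Bayes-optimal predictor on each latent-type model (Theorem~\ref{thm:bayes}), and a bound on the data needed to do without identifiers (Theorem~\ref{thm:ident}). We then prove matching lower bounds (Theorems~\ref{thm:causal} and~\ref{thm:anon}). To our knowledge, these are the first tight comparisons of TGNs with optimal prediction that hold for arbitrary interaction rates.

\section{The Hidden Strength of Temporal Graph Networks}
A \emph{stream} on $n\ge2$ nodes has, for each ordered pair $(u,v)$ of distinct nodes, a simple stationary point process of events with finite rate $P_{uv}$. Events may carry features, and different pairs are independent. Row $u$ of $P$ is the expected affinity vector of $u$ per unit time. We write $\|\cdot\|$ for the entrywise $\ell_1$ norm. For $\kappa\ge1$, a stream is \emph{$\kappa$-bursty} if the number $X$ of events of any pair in any bounded interval satisfies
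\begin{equation}\label{eq:bursty}
\ln \E\, e^{z(X-\E X)}\le \kappa z^2\,\E X\qquad\text{for all }|z|\le 1/\kappa .
\end{equation}
Poisson streams are $1$-bursty. Self-exciting Hawkes streams are $\kappa$-bursty with $\kappa$ depending only on the branching ratio (Appendix~\ref{app:sim}).

Predictions are made at time $0$. A \emph{predictor with window $t$} takes a set of nodes and the events among them in $[-t,0)$, and returns a possibly random score $Q_{uv}\ge0$ for each pair. It is \emph{equivariant} if renaming the nodes only renames the scores, in distribution. A \emph{heuristic} scores each pair by one fixed function of that pair's own events in the window. Persistent forecasts, moving averages and autoregressive models over messages are examples.

An \emph{anonymous TGN} uses the original messages, without indices. It has window $W$ if it starts from empty memories at time $-W$. It computes $Q_{uv}$ from the embeddings of both $u$ and $v$, as TGNs do in link prediction (Appendix~\ref{app:recap}). The impossibility theorem of \citet{tgnv2} concerns reading the whole row from the embedding of $u$, so it does not apply to this decoder.

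Given a predictor $A$, a heuristic $g$ with the same window and a partition $\Pi$ of the nodes, let $A^\Pi$ run $A$ separately on each block and use $g$ on the pairs that $\Pi$ separates. Let $N_u$ denote all events of $u$, past and future.

\begin{theorem}\label{thm:sim}
For every $\tau>0$ there is a random partition $\Pi$, computed from the events in $[-\tau,0)$ and an independent seed, with the following properties.
\begin{enumerate}
\item[(a)] On every $\kappa$-bursty stream,
\[
\E\sum_{(u,v)\text{ separated by }\Pi}P_{uv}\;\le\;\frac{4\kappa\, n(1+\ln n)}{\tau}.
\]
\item[(b)] For every equivariant predictor $A$ and heuristic $g$ with window $t$, there is an anonymous TGN with window $t+3\tau$ and a randomised decoder such that, on every stream and for every node $u$, its row of scores $Q_u$ satisfies
\[
(Q_u,N_u)\overset{d}{=}(A^\Pi_u,N_u).
\]
\end{enumerate}
\end{theorem}

The bound in (a) does not depend on $P$: however busy the stream is, $\Pi$ separates $O(\kappa n\log n)$ events per period $\tau$. By (b), the TGN and $A^\Pi$ have the same expected value of every per-node metric, including NDCG@10 against the realised future. The decoder computes shortest paths and calls $A$ once, so it runs in polynomial time whenever $A$ and $g$ do.

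The proof is in Appendix~\ref{app:sim}. Node $u$ knows the history of each other pair only up to some earlier time, and it shifts that history forward so that it ends at the present. The shifted stream has exactly the law of the true stream. Now give each pair a length equal to the age of its last event. In the shifted stream, $u$ has up-to-date knowledge of a whole ball around itself, so it can compute its own block in a low-diameter partition. Different nodes see different shifted streams and need not agree on anything. Their expected losses nevertheless add up as if they shared one partition.

\citet{tgnv2} suspect that their remaining gap comes from keeping only the last message in each batch. With an aggregator that keeps all messages, batching costs little in our setting.

\begin{corollary}\label{cor:batch}
Suppose that events are processed in batches $[j\Delta,(j+1)\Delta)$, $j\in\mathbb Z$, of expected size $b=\Delta\|P\|$, and that messages use the memories from the start of the batch. Then Theorem~\ref{thm:sim} holds for TGNv2 with a union aggregator, with $4\kappa n$ replaced by $4\kappa n+2b$.
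\end{corollary}

\subsection{Anonymous TGNs: Matching the optimal predictor}
In a \emph{latent-type model}, the nodes have independent hidden types $\theta_u\sim\nu_u$ in a finite set. Given the types, the stream is Poisson with rates $P_{uv}=K^\theta_{uv}:=K(\theta_u,\theta_v)$. The number of types, the kernel $K\ge0$ and the laws $\nu_u$ are arbitrary and may depend on $n$. This covers block models and discretised low-rank and geometric models. Since $\nu_u$ depends on $u$, identities can be informative; they may even determine $P$.

We measure the error of $Q$ by its excess negative log-likelihood per unit of future time,
\[
\ell(P,Q)=\sum_{u\ne v}\Bigl(P_{uv}\ln\frac{P_{uv}}{Q_{uv}}-P_{uv}+Q_{uv}\Bigr).
\]
Let $B(t)$ be the least value of $\E\,\ell(P,Q)$ among all predictors with window $t$, equivariant or not. It is attained by the posterior mean of $P$ given all events in the window and all identities. Throughout, $c$ and $C$ denote positive absolute constants.

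\begin{theorem}\label{thm:bayes}
For every latent-type model, every $t>0$ and every $\delta\in(0,1]$, there is a deterministic anonymous TGN with window $(1+5\delta)t$ such that
\[
\E\,\ell(P,Q)\le B(t)+\frac{C\,n\log^2 n}{\delta^2\,t}.
\]
\end{theorem}

With $\lambda$ expected events per node in a period $t$, the excess loss per event is $O(\log^2 n/(\delta^2\lambda))$. Both this excess and $\delta$ can therefore tend to zero as soon as $\lambda\gg\log^2 n$, even if the model is far too rich to be learned from that much data.

Our next result needs no prior and allows bursts and misspecification.

\begin{theorem}\label{thm:ident}
For every kernel $K$ on $q$ types and every $W>0$, there is a deterministic anonymous TGN with window $W$ such that, on every $\kappa$-bursty stream with $M=W\|P\|>0$ expected events in the window,
\[
\E\|Q-P\|\le 5\min_\theta\|K^\theta-P\|+C\bigl(\sqrt\eta+\eta\bigr)\|P\|,
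\qquad \eta=\frac{\kappa\, n\log(nq)}{M}.
\]
\end{theorem}

Consider the case most favourable to identifiers, in which training has revealed $P$ exactly and a model that is told the indices only has to look up the answer. Take $q=n$ and $K=P$. Then an anonymous TGN reaches relative error $\varepsilon\le1$ after $O(\kappa\varepsilon^{-2}\log n)$ fresh events per node on average, whatever $P$ is. Each memory holds $O(\kappa\varepsilon^{-2}n\log n)$ records in expectation. For comparison, \citet{tgnv2} use $nk$ numbers per node for a moving average of order $k$.

\section{Lower Bounds}
The excess loss in Theorem~\ref{thm:bayes} is forced by time-respecting communication. Neither identifiers nor a fixed number of embedding layers can remove it.

\begin{theorem}\label{thm:causal}
Fix $L$. For all large $n$ there are a latent-type model and a $t>0$ such that every TGNv2 with $L$ embedding layers and window $6t$ has
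\[
\E\,\ell(P,Q)\ge B(t)+\frac{c\,n\log^2 n}{t}.
\]
\end{theorem}

This also shows that the factor $\log n$ in Theorem~\ref{thm:sim}(a) is necessary, since our proof of Theorem~\ref{thm:bayes} would turn a factor $o(\log n)$ into $o(\log^2 n)$. The rate for known $P$, on the other hand, is forced by anonymity alone.

\begin{theorem}\label{thm:anon}
For all large $n$ and all $M,W>0$, there is a rate matrix $P$ with $W\|P\|=M$ on whose Poisson stream every equivariant predictor with window $W$ has
\[
\E\|Q-P\|\ge c\,\min\Bigl\{1,\sqrt{\tfrac{n\log n}{M}}\Bigr\}\,\|P\|.
\]
The predictor may depend on $P$, and may be an anonymous TGN of any depth.
\end{theorem}

Heuristics can need far more data. Take two equal communities, with Poisson rate $\rho$ inside each and rate $0$ between them. A heuristic gives the same score to all pairs that have not met. These include every pair between the communities, and each pair inside one with probability $e^{-2\rho W}$. Its expected relative error is thus at least $e^{-2\rho W}=e^{-O(M/n^2)}$. Table~\ref{tab:main} summarises the comparison.

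\begin{table}[h]
\centering
\caption{Events per node needed for a small relative error $\varepsilon$ on a Poisson stream with known rates, in the worst case over the rates.}
\label{tab:main}
\begin{tabular}{ll}
\toprule
Method & Events per node\\
\midrule
Moving averages and other heuristics & $\Omega(n)$\\
Best equivariant centralised predictor & $\Theta(\varepsilon^{-2}\log n)$\\
Best anonymous TGN & $\Theta(\varepsilon^{-2}\log n)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
The closest work is that of \citet{tgnv2}. \citet{navis} continued it by expressing heuristics as linear state space models and adding a global state. \citet{pint} and \citet{walega} study which temporal graphs message passing can distinguish, and \citet{cong} study generalisation. Our question is instead how much predictive accuracy the architecture gives up. Terms of order $n\log q$ are familiar from centralised graphon estimation \citep{gao}, and recovering hidden identities is the subject of graph matching \citep{wu}.

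Our proofs use several known ideas. The correspondence between spreading processes and first-passage percolation is classical \citep{richardson}; Lemma~\ref{lem:shift} extends it from passage times to entire event histories. The partition and its harmonic-sum analysis are due to \citet{ckr}, and Lemma~\ref{lem:grad} is close to the hitting-time identities of \citet{aldous}. We also use the minimum-distance estimator of \citet{yatracos} and the relation between relative entropy and Poisson estimation loss \citep{atar}. The scale $n\log n$ is the threshold for temporal connectivity in homogeneous random graphs \citep{casteigts}. \citet{censor} obtain conductance-free simulations by gossip, in a model where nodes choose their contacts.

\section{Conclusion}
We determined, up to constants, the worst-case cost of anonymity and of time-respecting communication for affinity prediction on stationary Poisson streams. With a pairwise decoder, both are polylogarithmic per node, and TGNs can need far less data than the heuristics they are usually compared with. These are existence results. They do not show that training finds our networks, and the centralised predictors in Theorems~\ref{thm:bayes} and~\ref{thm:ident} may take exponential time. Our argument also needs stationarity and independence between pairs given the types, so it does not cover drifting types or network-wide trends. Extending it to drifting types, and finding the least memory that attains these rates, remain open.

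\begin{thebibliography}{99}\small
\bibitem[Aldous(2016)]{aldous} D.~Aldous. Weak concentration for first passage percolation times on graphs and general increasing set-valued processes. \emph{ALEA}, 2016.
\bibitem[Atar and Weissman(2012)]{atar} R.~Atar and T.~Weissman. Mutual information, relative entropy, and estimation in the Poisson channel. \emph{IEEE Trans. Inf. Theory}, 2012.
\bibitem[Calinescu et~al.(2001)]{ckr} G.~Calinescu, H.~Karloff and Y.~Rabani. Approximation algorithms for the 0-extension problem. \emph{SODA}, 2001.
\bibitem[Casteigts et~al.(2021)]{casteigts} A.~Casteigts, M.~Raskin, M.~Renken and V.~Zamaraev. Sharp thresholds in random simple temporal graphs. \emph{FOCS}, 2021.
\bibitem[Censor-Hillel et~al.(2012)]{censor} K.~Censor-Hillel, B.~Haeupler, J.~Kelner and P.~Maymounkov. Global computation in a poorly connected world. \emph{STOC}, 2012.
\bibitem[Cong et~al.(2024)]{cong} W.~Cong, J.~Kang, H.~Tong and M.~Mahdavi. On the generalization capability of temporal graph learning algorithms. arXiv:2402.16387, 2024.
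\bibitem[Feldman et~al.(2025)]{navis} O.~Feldman, K.~S.~I.~Mantri, M.~Eliasof and C.~Baskin. Revisiting node affinity prediction in temporal graphs. arXiv:2510.06940, 2025.
\bibitem[Gao et~al.(2015)]{gao} C.~Gao, Y.~Lu and H.~Zhou. Rate-optimal graphon estimation. \emph{Ann. Statist.}, 2015.
\bibitem[Hawkes and Oakes(1974)]{hawkes} A.~Hawkes and D.~Oakes. A cluster process representation of a self-exciting process. \emph{J. Appl. Probab.}, 1974.
\bibitem[Huang et~al.(2023)]{tgb} S.~Huang et~al. Temporal Graph Benchmark for machine learning on temporal graphs. \emph{NeurIPS}, 2023.
\bibitem[Richardson(1973)]{richardson} D.~Richardson. Random growth in a tessellation. \emph{Proc. Cambridge Philos. Soc.}, 1973.
\bibitem[Rossi et~al.(2020)]{tgn} E.~Rossi, B.~Chamberlain, F.~Frasca, D.~Eynard, F.~Monti and M.~Bronstein. Temporal graph networks for deep learning on dynamic graphs. arXiv:2006.10637, 2020.
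\bibitem[Souza et~al.(2022)]{pint} A.~Souza, D.~Mesquita, S.~Kaski and V.~Garg. Provably expressive temporal graph networks. \emph{NeurIPS}, 2022.
\bibitem[Tjandra et~al.(2024)]{tgnv2} B.~A.~Tjandra, F.~Barbero and M.~Bronstein. Enhancing the expressivity of temporal graph networks through source-target identification. arXiv:2411.03596, 2024.
\bibitem[Wa{\l}\c{e}ga and Rawson(2024)]{walega} P.~Wa{\l}\c{e}ga and M.~Rawson. Expressive power of temporal message passing. arXiv:2408.09918, 2024.
\bibitem[Wu et~al.(2022)]{wu} Y.~Wu, J.~Xu and S.~Yu. Settling the sharp reconstruction thresholds of random graph matching. \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem[Yatracos(1985)]{yatracos} Y.~Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 1985.
\end{thebibliography}

\appendix

\section{TGN Recap}\label{app:recap}
We allow the modules to be arbitrary functions and the memories to be finite lists of real numbers. All nodes have the same initial memory and no distinguishing features.

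\paragraph{Message Function.}
An event from $i$ to $j$ with feature $e_{ij}$ creates the messages
\[
\mathbf m_i=\mathrm{msg}_s(\mathbf s_i,\mathbf s_j,\phi(\Delta t),e_{ij}),\qquad
\mathbf m_j=\mathrm{msg}_d(\mathbf s_j,\mathbf s_i,\phi(\Delta t),e_{ij}),
\]
where $\Delta t$ is the time since the receiver's last update, or since the start. TGNv2 also passes $i$ and $j$. We take $\phi$ to be the identity and store the time of the last update, so both functions know the timestamp.

\paragraph{Message Aggregator and Memory Updater.}
Except in Corollary~\ref{cor:batch}, events are processed one at a time, and each endpoint sets $\mathbf s\leftarrow\mathrm{mem}(\mathbf m,\mathbf s)$.

\paragraph{Embedding and Decoder.}
With $L$ layers, the embedding $\mathbf z_u$ is a function of the memories and events within $L$ hops of $u$ in the window. The score is $Q_{uv}=\mathrm{dec}(\mathbf z_u,\mathbf z_v)$. Our constructions use $\mathbf z_u=\mathbf s_u$. A randomised decoder draws an independent seed for each row. Both $\ell(P,Q)$ and $\|Q-P\|$ are convex in $Q$, so averaging over the seed gives a deterministic decoder with no larger expected loss.

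\section{Proofs}
\subsection{Proof for Theorem~\ref{thm:sim}}\label{app:sim}
We begin with two facts about~\eqref{eq:bursty}. First, taking $z=-1/(2\kappa)$ gives
\begin{equation}\label{eq:void}
\Pr(X=0)\le\E\,e^{zX}\le e^{-\E X/(4\kappa)} .
\end{equation}
Second, a subcritical linear Hawkes process consists of clusters that start at a Poisson rate $\lambda$ and whose size $Z\ge1$ has an exponential moment \citep{hawkes}. If $Z_s$ points of a cluster started at $s$ fall in a given interval of length $y$, the left side of~\eqref{eq:bursty} equals
\[
\lambda\int\E\bigl[e^{zZ_s}-1-zZ_s\bigr]ds\le z^2\lambda y\,\E\bigl[Z^2e^{|z|Z}\bigr].
\]
Since $\E X=\lambda y\,\E Z$, condition~\eqref{eq:bursty} holds with $\kappa$ depending only on the law of $Z$.

\paragraph{The partition.}
For an unordered pair $e$, let $N_e$ be its events in both directions. Let $\omega_e(N)\in(0,\infty]$ be the age at time $0$ of its last event strictly before $0$, and let $\dist_N$ be the shortest-path distance with these lengths. Put $w_{uv}=P_{uv}+P_{vu}$. The lengths are independent, and on a $\kappa$-bursty stream~\eqref{eq:void} gives
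\begin{equation}\label{eq:tail}
\Pr(\omega_{uv}>y)\le e^{-w_{uv}y/(4\kappa)}\qquad(y\ge0).
\end{equation}
Draw a uniformly random ordering of the nodes and a radius $r$ uniform in $[0,\tau]$. The \emph{leader} of $v$ is the first node in the ordering within distance $r$ of $v$. The blocks of $\Pi$ are the sets of nodes with a common leader. Only lengths at most $\tau$ matter, so $\Pi$ uses only the events in $[-\tau,0)$.

For a nonempty set $S$ of nodes, let $D_S(v)=\min\{\tau,\dist_N(v,S)\}$.

\begin{lemma}\label{lem:grad}
On a $\kappa$-bursty stream, for every fixed $S$ and $u$,
\[
\E\sum_{v\ne u} w_{uv}\bigl(D_S(u)-D_S(v)\bigr)_+\le4\kappa .
\]
\end{lemma}
\begin{proof}
The sum is zero if $u\in S$, so assume $u\notin S$. Condition on all lengths of pairs not containing $u$. Let $a_v$ be the distance from $v$ to $S$ when $u$ is deleted, and let $I=\{v:a_v<\infty,\ w_{uv}>0\}$.

If the term of $v$ is positive, then $v$ is closer to $S$ than $u$ is. A shortest path from $v$ then avoids $u$, so $v\in I$ and $D_S(v)=a_v$. We may therefore assume $I\neq\emptyset$. Define
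\[
Y=\min_{v\in I}(a_v+\omega_{uv}),\qquad \Lambda(y)=\sum_{v\in I}w_{uv}(y-a_v)_+ .
\]
Since $D_S(u)\le Y$, the sum in the lemma is at most $\Lambda(Y)$. Independence and~\eqref{eq:tail} give $\Pr(Y>y)\le e^{-\Lambda(y)/(4\kappa)}$. The function $\Lambda$ is continuous, unbounded, and strictly increasing where it is positive. Hence $\Pr(\Lambda(Y)>x)\le e^{-x/(4\kappa)}$ for all $x>0$, and $\E\Lambda(Y)\le4\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}(a)]
Let $S_k$ be the set of the first $k$ nodes in the ordering. Suppose that the leader of $v$ is the $k$th node and the leader of $u$ comes later. Then
\[
\dist_N(v,S_k)\le r<\dist_N(u,S_k),
\]
and the $k$th node is the unique member of $S_k$ nearest to $v$. Given the lengths and the set $S_k$, these two conditions are independent. The first has probability $(D_{S_k}(u)-D_{S_k}(v))_+/\tau$, and the second has probability at most $1/k$. Charge each separated unordered pair to its endpoint with the later leader. Since $S_k$ is independent of the lengths, Lemma~\ref{lem:grad} bounds the expected separated rate by
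\[
\sum_{k=1}^n\frac1{k\tau}\sum_u\E\sum_{v\ne u}w_{uv}\bigl(D_{S_k}(u)-D_{S_k}(v)\bigr)_+
\le\frac{4\kappa n(1+\ln n)}{\tau}.\qedhere
\]
\end{proof}

\paragraph{The shifted stream.}
Fix a node $u$. We construct a stream $\tilde N$, an ordering $v_1,\dots,v_n$ and delays $d(v)$, starting from $v_1=u$ and $d(u)=0$. Step $j=1,\dots,n-1$ has two parts.
\begin{enumerate}
\item For each $z\notin\{v_1,\dots,v_j\}$, let $\tilde N_{v_jz}$ be $N_{v_jz}$ with every timestamp increased by $d(v_j)$. If $d(v_j)=\infty$, leave it unchanged.
\item Let $v_{j+1}$ be the remaining node $z$ that minimises $\min_{i\le j}\{d(v_i)+\omega_{v_iz}(\tilde N)\}$, and let $d(v_{j+1})$ be this minimum. Break ties by index.
\end{enumerate}
This is Dijkstra's algorithm, so $d(z)=\dist_{\tilde N}(u,z)$. The pair $\{y,z\}$ is shifted by $\min\{d(y),d(z)\}$ whenever this is finite, however ties are broken.

\begin{lemma}\label{lem:shift}
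The stream $\tilde N$ has the same law as $N$, and $\tilde N_u=N_u$.
\end{lemma}
\begin{proof}
Pairs containing $u$ are shifted by $0$. For the first claim, regard step $j$ as revealing the entire processes of the pairs it treats. The choice of these pairs and the shift $d(v_j)$ depend only on the shifted processes revealed earlier. Given those, the unrevealed processes are still independent with their original laws. By stationarity, the newly revealed ones keep these laws after the shift.

Now apply the same rule for choosing pairs to $N$, without shifting anything. At every step, the two procedures have the same conditional law given what they have revealed. Each reveals every pair exactly once, so their outputs $\tilde N$ and $N$ have the same law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}(b)]
Let $W=t+3\tau$. We first define the memories. The \emph{name} of a node is the timestamp of its first event in the window, together with its role in that event, source or target. Independent simple stationary processes almost surely have distinct timestamps, so names are distinct.

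A memory holds its node's name and a set of records, each consisting of a timestamp, a source name, a target name and a feature. At an event, each message function can find both names: it reads a name from a nonempty memory, and forms it from the current timestamp and role otherwise. Each endpoint then stores the union of the two sets and the new record. No indices are used.

We claim that, at time $0$,
\begin{equation}\label{eq:know}
\mathbf s_u\text{ contains all events of $z$ in }[-W,-d(z)),\text{ for every $z$ with }d(z)\le W.
\end{equation}
This is clear for $z=u$. Otherwise let $y$ be the predecessor of $z$ in Dijkstra's algorithm. The equation $d(z)=d(y)+\omega_{yz}(\tilde N)$ says that $y$ and $z$ have an event at true time $-d(z)<-d(y)$. Following predecessors gives a time-respecting path from $z$ to $u$ that starts at time $-d(z)$. It carries all earlier records of $z$, which proves~\eqref{eq:know}.

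By~\eqref{eq:know} and induction on the steps, running the construction on the records in $\mathbf s_u$ finds every delay that is at most $W$. It also recovers $\tilde N_{yz}$ on $[-W+d(y),0)$ whenever $d(y)\le\min\{d(z),W\}$.

The decoder draws $r$ and a random ordering of the nodes it knows, which we may regard as part of a random ordering of all nodes. Every member of the block of $u$ in $\Pi(\tilde N)$ has delay at most $2\tau$. Let $z$ be any node with $d(z)\le2\tau$. Each step $yy'$ of a path of length at most $r$ from $z$ satisfies $d(y)+\omega_{yy'}(\tilde N)\le3\tau$, so its length has been recovered. The decoder can therefore find the leader of every such $z$, and hence the block of $u$. Since $W-2\tau\ge t$, it also knows all events of $\tilde N$ in $[-t,0)$ inside that block.

It runs $A$ on these events; by equivariance, using names in place of indices makes no difference. It then reads the name of $v$ from $\mathbf s_v$. If $v$ is in the block it returns the score given by $A$. Otherwise it applies $g$ to the events between $u$ and $v$, of which there are none if $v$ has no name. Thus $Q_u$ is row $u$ of $A^\Pi$ evaluated on $\tilde N$ with an independent seed, and Lemma~\ref{lem:shift} completes the proof.
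\end{proof}

\subsection{Proof for Corollary~\ref{cor:batch}}
\begin{proof}
Use the indices as names, aggregate records by union, and round every length up to a multiple of $\Delta$. Lemma~\ref{lem:shift} is unchanged. If $y$ is the predecessor of $z$, they now meet in the batch that starts at $-d(z)$, and this batch ends by $-d(y)$. In it, $y$ receives the memory that $z$ held at time $-d(z)$. Hence~\eqref{eq:know} still holds, and so does part (b).

In Lemma~\ref{lem:grad}, define $a_v$ from the rounded lengths, but use the unrounded $\omega_{uv}$ in $Y$. Then $D_S(u)\le Y+\Delta$, and the bound becomes $4\kappa+\Delta\sum_vw_{uv}$. Summing over $u$ gives $4\kappa n+2b$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:bayes}}
\begin{proof}
Let $\tau=\delta t$, and let $X(s)$ be the matrix of event counts in $[-\tau-s,-\tau)$. Given $\theta$, its entries are independent Poisson processes in $s$, and they are independent of $\Pi$. For a set $E$ of ordered pairs, a subscript $E$ denotes restriction to those pairs. Let
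\[
\nu=\prod_u\nu_u,\qquad \bar\nu=\Bigl(\frac1n\sum_u\nu_u\Bigr)^{\otimes n},\qquad\text{so that }\nu\le n^n\bar\nu .
\]

\emph{An identity.} Let $\mu$ be a prior with $\mu(\theta)>0$, fix $E$, and let $Q^E(s)$ be the posterior mean of the rates under $\mu$ given $X_E(s)$. The posterior $\mu(\theta\mid X_E(s))$ is proportional to $\mu(\theta)\prod_{e\in E}(K^\theta_e)^{X_e(s)}\exp(-sK^\theta_e)$. Between events, its logarithm has derivative $\sum_{e\in E}(Q^E_e-K^\theta_e)$. At an event of $e$, it jumps by $\ln(K^\theta_e/Q^E_e(s-))$, and given $\theta$ these events have rate $K^\theta_e$. The type set is finite, so all terms are integrable, and
\begin{equation}\label{eq:identity}
\E_\theta\ln\frac{\mu(\theta\mid X_E(s))}{\mu(\theta)}=\int_0^s\E_\theta\,\ell_E\bigl(K^\theta,Q^E(s')\bigr)\,ds' .
\end{equation}
Taking $\mu=\nu$ and all pairs gives, with $H$ denoting entropy,
\begin{equation}\label{eq:bayes}
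H(\theta)-H(\theta\mid X(s))=\int_0^sB(s')\,ds' .
\end{equation}
The function $B$ is non-increasing, since a predictor may ignore data.

\emph{The predictor.} On a block, $A$ draws $s$ uniformly from $[t,t+\tau]$ and returns the posterior mean under $\bar\nu$ given the counts $X(s)$ inside the block. It is equivariant and has window $t+2\tau$. On separated pairs we use $g=(X_{uv}(t)+1/n)/t$. Theorem~\ref{thm:sim}, applied given $\theta$, yields a TGN with window $t+5\tau$ and the same expected loss as $A^\Pi$. The expected separated rate is at most $\gamma:=4n(1+\ln n)/\tau$.

\emph{Separated pairs.} Given $\theta$ and $\Pi$, the count $X=X_{uv}(t)$ is Poisson with mean $tP_{uv}$. We have $X+1/n\ge(X+1)/n$ and $\E[tP_{uv}/(X+1)]\le1$. By Jensen's inequality, the pair contributes at most $P_{uv}\ln n+1/(nt)$. In total, the separated pairs contribute at most $\gamma\ln n+n/t$.

\emph{Pairs inside blocks.} Let $E=E(\Pi)$ be the set of these pairs. For a fixed partition, different blocks are independent under $\bar\nu$, so on each block $A$ returns $Q^E(s)$ for the prior $\bar\nu$. Define
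\[
h(s)=\E\bigl[-\ln\bar\nu(\theta\mid X_E(s))\bigr],
\]
where the posterior treats $E$ as fixed. By~\eqref{eq:identity}, applied given $\theta$ and $\Pi$, these pairs contribute $(h(t)-h(t+\tau))/\tau$.

We have $H(\Pi)\le n\ln n$. Cross-entropy is at least entropy, so
\[
h(t+\tau)\ge H(\theta\mid X(t+\tau),\Pi)\ge H(\theta\mid X(t+\tau))-n\ln n .
\]
Next, $h(t)-H(\theta\mid X_E(t),\Pi)$ is the expected relative entropy between the true posterior and the posterior under $\bar\nu$. Given $\Pi$, both use the same likelihood. By the chain rule, this is at most the expected relative entropy between their priors, which is
\[
\E[-\ln\bar\nu(\theta)]-H(\theta\mid\Pi)\le n\ln n+H(\theta)-H(\theta\mid\Pi)\le2n\ln n .
\]
Therefore
\[
h(t)\le H(\theta\mid X(t))+H(X_{E^c}(t)\mid\Pi)+2n\ln n .
\]
The total count $Z$ in $X_{E^c}(t)$ has mean at most $t\gamma$, so $H(Z)\le1+t\gamma$. Given $Z$, there are at most $n^{2Z}$ possible count matrices. Hence $H(X_{E^c}(t)\mid\Pi)\le1+t\gamma(1+2\ln n)$. Finally,~\eqref{eq:bayes} gives $H(\theta\mid X(t))-H(\theta\mid X(t+\tau))\le\tau B(t)$. Altogether,
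\[
\E\,\ell(P,Q)\le B(t)+\frac{3n\ln n+1+t\gamma(1+2\ln n)}{\tau}+\gamma\ln n+\frac nt
\le B(t)+\frac{Cn\log^2n}{\delta^2t}.
\]
Averaging over the seed makes the decoder deterministic.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:ident}}
\begin{proof}
Take $t=\tau=W/4$ and $g=0$, and let $X$ be the counts in $[-t,0)$. For a block $S$ and a matrix $F$, let $\|F\|_S$ be the $\ell_1$ norm over pairs in $S$, and let $|F|_S=\max_Y|\sum_{e\in Y}F_e|$. Here $Y$ ranges over the sets
\[
\{(u,v)\in S^2:\ u\ne v,\ K^{\theta}_{uv}>K^{\theta'}_{uv}\},\qquad\theta,\theta'\in[q]^S .
\]
On $S$, let $A$ return a matrix $K^{\hat\theta}$ that minimises $|K^{\hat\theta}-X/t|_S$, breaking ties uniformly. This predictor is equivariant. For every $\theta$,
\[
\|K^{\hat\theta}-K^\theta\|_S\le2|K^{\hat\theta}-K^\theta|_S\le4|K^\theta-X/t|_S,
\]
and so
\[
\|K^{\hat\theta}-P\|_S\le5\|K^\theta-P\|_S+4|X/t-P|_S .
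\]

The partition depends on the data, so we bound the last term for all partitions at once. Let $\mathcal Y$ consist of all unions of one set $Y$ from each block of some partition. Then $|\mathcal Y|\le(nq^2)^n$. The empty set is allowed in each block, so we can group the blocks by the sign of their extreme deviation to get
\[
\sum_{S\in\Pi}|X/t-P|_S\le\frac2t\max_{Y\in\mathcal Y}\Bigl|\sum_{e\in Y}(X_e-tP_e)\Bigr| .
\]
Put $J=\ln(2|\mathcal Y|)=O(n\log(nq))$. For $0<z\le1/\kappa$, independence,~\eqref{eq:bursty} and Jensen's inequality bound the expected maximum by $J/z+\kappa zM$. With $z=\min\{1/\kappa,\sqrt{J/(\kappa M)}\}$, this is at most $2\sqrt{\kappa JM}+2\kappa J=O(\sqrt\eta+\eta)M$.

Since $M/t=4\|P\|$, the pairs inside blocks satisfy the claimed bound. By Theorem~\ref{thm:sim}(a), the separated pairs add $O(\eta)\|P\|$. Theorem~\ref{thm:sim}(b) and averaging over the seed give the required TGN.
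\end{proof}

\subsection{Proof for Theorem~\ref{thm:causal}}
\begin{proof}
Let the types be uniform on $[q]$ with $q=\lfloor\sqrt n\rfloor$. Let $K(a,b)=\rho\,\mathbf 1[a=b]$ with $\rho=q/(2n)$. Take $W=(\ln n)/20$ and $t=W/6$. By~\eqref{eq:bayes} and the monotonicity of $B$,
\[
B(t)\le\frac{n\ln q}{t}\le60n .
\]
Since $n\ln^2n/t=120\,n\ln n$, it suffices to show that the network has expected loss $\Omega(n\log n)$.

\emph{What the decoder sees.} Fix $u\neq v$. Call a walk along events in the window \emph{admissible} if it has at most $L$ arbitrary steps followed by steps with strictly decreasing timestamps. The score $Q_{uv}$ depends on the stream only through the set $O$ of events on admissible walks from $u$ or $v$. Let $U$ and $V$ be the sets of nodes these walks reach from $u$ and from $v$.

Define an exposure $T_z$ for each node. It is $W$ if $z$ is within $L$ hops of $u$ or $v$, and $0$ if $z\notin U\cup V$. Otherwise, $-W+T_z$ is the latest time at which an admissible walk arrives at $z$. Then $O$ consists of the events of each pair $\{y,z\}$ up to time $-W+\max\{T_y,T_z\}$. The exposures are determined by $O$, and changing the stream outside these intervals does not change $O$. Its likelihood is therefore
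\begin{equation}\label{eq:lik}
\prod_{\text{events }y\to z\text{ in }O}P_{yz}\;\cdot\;\exp\Bigl(-\sum_{y\ne z}P_{yz}\max\{T_y,T_z\}\Bigr).
\end{equation}
Call $O$ \emph{good} if $U$ and $V$ are disjoint and each has at most $n^{1/8}$ nodes.

\emph{Good observations are typical.} Condition on $\theta_u=\theta_v$. Erasing loops and taking prefixes preserve admissibility, so we count simple paths. The admissible timestamp sequences of all lengths have total volume at most
\[
\Gamma=(1+W)^Le^W=n^{1/20+o(1)} .
\]
In the expected number of paths, each step to a new node outside $\{u,v\}$ contributes a factor of at most $2\rho n/q=1$. So the expected number of admissible paths from $u$ that avoid $v$ is at most $\Gamma$, and likewise with $u$ and $v$ exchanged.

If $U$ meets $V$, there are admissible paths from $u$ and $v$ that share only their last node. Together they have one more step than they have nodes outside $\{u,v\}$. The expected number of such pairs of paths is thus at most $2\rho\Gamma^2=o(1)$. By Markov's inequality, $\Pr(O\text{ good}\mid\theta_u=\theta_v)\ge1/2$ for large $n$.

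\emph{Good observations say little.} Given a good $O$, all of $U$ has type $\theta_u$ and all of $V$ has type $\theta_v$. We compare~\eqref{eq:lik} for the types $(a,a)$ and $(a,b)$ with $a\ne b$, averaging over the types of the other nodes. Pairs inside $U$ or inside $V$ contribute equally in both cases. Pairs between $U$ and $V$ contribute a ratio of at most $1$. Put
\[
x=\exp\Bigl(-2\rho\sum_{z\in U}T_z\Bigr),\qquad y=\exp\Bigl(-2\rho\sum_{z\in V}T_z\Bigr).
\]
Each node outside $U\cup V$ contributes the ratio
\[
\frac{q-1+xy}{q-2+x+y}\le1+\frac{(1-x)(1-y)}{q-2}\le1+\frac{(2\rho\,n^{1/8}W)^2}{q-2}=1+o(1/n).
\]
The whole ratio is at most $2$ for large $n$. Hence $p:=\Pr(\theta_u=\theta_v\mid O)\le2/q$ whenever $O$ is good.

Given $O$, the expected loss of the pair $(u,v)$ is minimised by $Q_{uv}=\rho p$, where it equals $\rho p\ln(1/p)$. Also $\E[p\,\mathbf 1_{O\text{ good}}]=\Pr(\theta_u=\theta_v,\ O\text{ good})\ge1/(2q)$. Summing over pairs,
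\[
\E\,\ell(P,Q)\ge n(n-1)\,\frac{\rho}{2q}\ln\frac q2=\frac{n-1}4\ln\frac q2=\Omega(n\log n).\qedhere
\]
\end{proof}

\subsection{Proof for Theorem~\ref{thm:anon}}
\begin{proof}
Let $m=\lfloor n/2\rfloor$ and $k=\lfloor\frac12\log_2m\rfloor$. Take $m$ sources and $2k$ targets, indexed by $(j,\sigma)\in[k]\times\{\pm1\}$, and leave the other nodes isolated. For $\theta\in\{\pm1\}^{m\times k}$ define
\[
P^\theta_{u,(j,\sigma)}=\rho\,(1+\varepsilon\sigma\theta_{uj}),\qquad
\rho=\frac{M}{2mkW},\qquad\varepsilon^2=\min\Bigl\{1,\frac{mk}{10M}\Bigr\},
\]
with all other rates zero. Then $W\|P^\theta\|=M$ for every $\theta$.

Suppose that every $P^\theta$ admits an equivariant predictor with expected relative error below $\varepsilon/10$. Let $Z$ be the multiset of rows of $\theta$. By equivariance, one predictor serves all $\theta$ with the same $Z$. Draw $\theta$ uniformly, run the predictor for $Z$, and guess $\theta_{uj}$ from the sign of $Q_{u,(j,+1)}-Q_{u,(j,-1)}$. Each wrong guess contributes at least $2\varepsilon\rho$ to $\|Q-P^\theta\|$, so the expected fraction of wrong guesses is below $1/10$. Write $O$ for the events in the window. Fano's inequality for each bit, and concavity of the binary entropy, give $H(\theta\mid O,Z)\le0.33\,mk$.

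For the opposite bound, compare with the stream in which all source-target rates equal $\rho$. Since $(1+x)\ln(1+x)-x\le x^2$ for $|x|\le1$, we get $I(\theta;O)\le\varepsilon^2M\le0.1\,mk$. Also $H(Z)\le2^k\ln(m+1)=o(mk)$. Thus
\[
H(\theta\mid O,Z)\ge\bigl(\ln2-0.1-o(1)\bigr)mk,
\]
which is a contradiction for large $n$. Some $P^\theta$ therefore forces relative error at least $\varepsilon/10$, and $mk=\Theta(n\log n)$ gives the theorem.
\end{proof}

\end{document}
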